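# Exact *k*-Means Clustering of Bounded Curves in Polynomial Time under a Cost Gap

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Curves are commonly clustered by fitting B-splines and applying *k*-means to the fits. The theory of this procedure concerns the global minimum of the *k*-means criterion, whose computation is NP-hard, already for two clusters, when the number of B-splines is unrestricted. We show that two assumptions of that theory lead to polynomial time. Suppose that $n$ points of a Hilbert space can be covered by $k$ balls of radius $R$, and that passing from $k-1$ to $k$ clusters lowers the optimal mean squared error by $\gamma>0$. A deterministic method then lists all optimal partitions, from the inner products of the points, in $n^{O(k^2(1+R^2/\gamma))}$ operations. No margin, uniqueness, randomness or bound on the dimension is required. For curves with a known bound $V$ on their total variation, the exponent is $O(k(1+V\sqrt{k/\gamma}))$. For fixed $k$, both exponents have the optimal order under the exponential time hypothesis.

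Key words: B-splines, bounded variation, clustering, exact algorithms, functional data, global minimum, *k*-means

## 1. Introduction

Growth records, temperature profiles and the readings of an industrial sensor are samples of curves, and users often want such a sample divided into homogeneous classes. Abraham *et al.* (2003) do this by fitting each curve with B-splines and applying $k$-means to the coefficients. Their consistency theorem, like that of Pollard (1981), is about the global minimum of the $k$-means criterion. What they compute is a stationary point of the algorithm of Hartigan & Wong (1979), and they note the lack of a procedure that is certain to reach the global minimum. Two questions follow. Do the assumptions made for consistency also make this minimum computable in polynomial time, however finely the curves are described? If so, which feature of the curves sets the price?

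One could enumerate all Voronoi partitions. With $p$ coefficients per curve this takes $O(n^{kp+1})$ operations (Inaba *et al.*, 1994), so every new knot raises the exponent. When $p$ is unrestricted, the problem is NP-hard even for $k=2$ (Aloise *et al.*, 2009). Faster exact algorithms have recently been found in low dimension (Tan, 2026; arXiv:2612.26377; arXiv:2612.27002).

In arbitrary dimension there are two main kinds of positive result. The first is approximate: the minimum can be approached within any fixed factor (Kumar *et al.*, 2010), and faster schemes exist when $k$ clusters fit appreciably better than $k-1$ (Awasthi *et al.*, 2010; Ostrovsky *et al.*, 2012). The second is exact, but assumes that the optimal partition survives a perturbation of the data (Angelidakis *et al.*, 2017; Dutta *et al.*, 2017). The work of Dutta *et al.* is the closest to ours. For $k=2$ it gives a polynomial running time whose exponent is governed by an empty margin between the clusters. Large samples from overlapping populations have no such margin.

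We prove that, for bounded data, a gap between the costs of $k-1$ and $k$ clusters is enough for exact minimization in polynomial time. To our knowledge, this is the first such result in arbitrary dimension that allows the clusters to touch. In particular, for fixed $k$, exact $k$-means almost surely takes polynomial time on large samples from any fixed bounded distribution with such a gap on a separable Hilbert space. We also determine the order of the exponent, for fixed $k$ and under the exponential time hypothesis.

The reason is that optimality limits the number of doubtful observations. If $h$ observations lie near the boundary between two classes, moving them together shifts the centres and saves an amount of order $h^2/n$. Hence a nearly optimal partition cannot have many of them. We deduce that the precision of the centres can be doubled by choosing among a number of alternatives that depends neither on $n$ nor on the dimension. After $O(\log n)$ doublings, every label is determined.

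Section 2 presents the problem and section 3 the method. Section 4 states its guarantees, and section 5 the matching lower bounds. Section 6 is a discussion. The proofs are in the appendices.

## 2. Bounded curves and the gain of the last cluster

In the application of Abraham *et al.* (2003), $G^i$ is the evolution of pH during the making of the $i$th cheese. One observes

$$y^i_j=G^i(t^i_j)+\varepsilon^i_j,\qquad j=1,\dots,m_i,$$

and fits a spline $\hat s^i$ by least squares. Two of their assumptions matter here. Assumption (A3) restricts attention to curves of bounded variation, and they observe that a pH curve is bounded by 14. Assumption (A1), taken from Lemaire (1983), requires that $k$ centres describe the population strictly better than $k-1$.

These assumptions do not make the minimizer unique. Proposition 1 of that paper asserts uniqueness, but its proof treats a minimum of convex functions as convex. For $k=2$, the uniform law on $\{-1,0,1\}$ satisfies (A1) and has the two minimizers $\{-1,1/2\}$ and $\{-1/2,1\}$. We shall therefore look for all the minimizers.

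Let $x_1,\dots,x_n$ be points of a real Hilbert space $H$, let $k\ge2$, and put

$$W_\ell=\min_{z\in H^\ell}\sum_{i=1}^n\min_{j\le \ell}\|x_i-z_j\|^2,\qquad \Delta=W_{k-1}-W_k,\qquad \gamma=\Delta/n .$$

We call $\gamma$ the *gap*. It is the sample version of the difference that (A1) assumes positive. Adding the worst-served point to $k-1$ optimal centres saves at least $W_{k-1}/n$, so

$$W_k\le W_{k-1}\le n\Delta. \tag{1}$$

Thus $\gamma>0$ if and only if the following holds.

**(H1)** At least $k$ of the points $x_i$ are distinct.

## 3. Description of the method

### 3.1. Curve parameterization

The point $x_i$ may be the vector of B-spline coefficients of the $i$th curve, with or without weights. It may also be the spline $\hat s^i$, or the curve itself, viewed in $L^2(\nu)$ for a probability measure $\nu$ on $[a,b]$.

The method uses only the inner products $\langle x_i,x_{i'}\rangle$, which we regard as its input. We count arithmetic operations and comparisons. For rational input, the number of bit operations is larger by a factor polynomial in the input length. The method also receives two numbers, $q$ and $\rho^2$, with the following property.

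**(H2)** All the $x_i$ lie within distance $\rho>0$ of an affine subspace of dimension at most $q$.

The subspace need not be known. One may always take $q=0$ and $\rho=\max_i\|x_i-x_1\|$. Better choices are made in corollary 1.

### 3.2. Clustering

A *labelling* is a map $P:\{1,\dots,n\}\to\{1,\dots,k\}$, with classes $P_j=P^{-1}(j)$. For $z\in H^k$, let

$$\operatorname{cost}(P,z)=\sum_i\|x_i-z_{P(i)}\|^2,\qquad W(P)=\min_z\operatorname{cost}(P,z).$$

We call $P$ *optimal* if $W(P)=W_k$. Under (H1), an optimal labelling has no empty class.

Suppose that $P$ has positive class sizes $\mathbf n=(n_1,\dots,n_k)$. Let $c(P)\in H^k$ be its vector of class means, and put $\|z\|_{\mathbf n}^2=\sum_jn_j\|z_j\|^2$. Then

$$\operatorname{cost}(P,z)=W(P)+\|z-c(P)\|_{\mathbf n}^2. \tag{2}$$

The *distance* between two labellings $P$ and $Q$ with the same sizes is $\|c(P)-c(Q)\|_{\mathbf n}$. The method combines two operations.

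*Assignment.* Given $z$ and $\mathbf n$, let $A_{\mathbf n}(z)$ minimize $\operatorname{cost}(\cdot,z)$ among the labellings with sizes $\mathbf n$. This is a linear assignment problem, which the Hungarian method solves in $O(n^3)$ operations. Suppose that $P^\star$ is optimal with sizes $\mathbf n$, and that $\|z-c(P^\star)\|_{\mathbf n}\le r$. By (2), $Q=A_{\mathbf n}(z)$ satisfies $W(Q)+\|z-c(Q)\|^2_{\mathbf n}\le W_k+r^2$. Since $W(Q)\ge W_k$,

$$W(Q)\le W_k+r^2\qquad\text{and}\qquad\|c(Q)-c(P^\star)\|_{\mathbf n}\le2r. \tag{3}$$

*Correction.* For a trial value $g>0$ of $\Delta$, put

$$N(g)=\lceil10^5k^2n\rho^2/g\rceil,\qquad J(g)=2\{N(g)+2kq+2\}.$$

Fix a tuple of centres $c$. A correction adds $w(x_i-c_j)$ to the $j$th coordinate, for some $i$, some $j$ and some integer multiple $w$ of $n^{-20}$ with $|w|\le n^2$. Let $Z_g(c)$ be the set of tuples obtained from $c$ by at most $J(g)$ corrections. It has at most $n^{26J(g)}$ elements. Let $Z_g^\ell$ be the union of the sets $Z_g(c)$ over all $\ell$-tuples $c$ of data points.

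### 3.3. Outline of the method

(i) *Estimate the gap.* Start with $g$ equal to the least value of $\sum_i\min_j\|x_i-c_j\|^2$ over $(k-1)$-tuples $c$ of data points. For $\ell=k-1$ and $\ell=k$, compute

$$\widehat W_\ell=\min_{z\in Z_g^\ell}\sum_i\min_j\|x_i-z_j\|^2 .$$

If $\widehat W_{k-1}-\widehat W_k<2g$, halve $g$ and recompute. Otherwise keep $g$, and set $r_t^2=4^{-t-1}g$ and $T=\lceil\log_4(5kn^2)\rceil$.

(ii) *Form the first list.* Compute $A_{\mathbf n}(z)$ for every vector $\mathbf n$ of positive sizes and every $z\in Z_g^k$. The list $\mathcal L_0$ consists of the labellings whose value of $W$ is within $r_0^2$ of the least value obtained.

(iii) *Refine.* For $t=0,\dots,T-1$, do the following.

- For each $P\in\mathcal L_t$, with sizes $\mathbf n$, compute $A_{\mathbf n}(z)$ for all $z\in Z_g(c(P))$. Those within distance $4r_t$ of $P$ are the *children* of $P$.
- Find the least value of $W$ among the children of all members of $\mathcal L_t$. Discard the children that exceed it by more than $r_{t+1}^2$.
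- Among the remaining children of each $P$, select greedily a maximal family with mutual distances greater than $r_{t+1}$. The selected children form $\mathcal L_{t+1}$.

(iv) *Return* the members of $\mathcal L_T$ with the least value of $W$.

## 4. Exactness and running time

Throughout, $C$ denotes an absolute constant whose value may change. Call a labelling $P$ *$r$-good* if $W(P)\le W_k+2r^2$. We first show that the nearly optimal labellings behave, at every scale, like a set of bounded dimension.

**Proposition 1**
*Assume (H1) and (H2). Let $0<r^2\le\Delta/4$ and let $P$ be $r$-good. Consider a family of $r$-good labellings with the same sizes as $P$, within distance $4r$ of $P$, and with mutual distances greater than $r/2$. This family has at most*

$$65^{kq}\exp(Ck^2\rho^2/\gamma)$$

*members.*

The proof is in appendix 1. The bound involves neither $n$, nor $r$, nor the dimension of $H$. It controls the growth of the lists in step (iii) and leads to our main result, proved in appendix 2.

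**Theorem 1**
*Under (H1) and (H2), the method returns exactly the set of all optimal labellings. It does not need to know $\gamma$, and it uses at most*

$$n^{Ck(q+1+k\rho^2/\gamma)}$$

*operations. The same bound holds for the number of optimal labellings.*

For data in $\mathbb R^p$, taking $q=p$ and $\rho$ small recovers the order $n^{O(kp)}$ of Inaba *et al.* (1994). In general, all the directions beyond the first $q$ enter only through the ratio $\rho^2/\gamma$. Two choices of $(q,\rho)$ are of particular interest.

**Corollary 1**
*Assume (H1).*

*(a) Let $R$ be the least radius for which $k$ balls cover the data. All optimal labellings can be listed, from the inner products alone, in $n^{Ck^2(1+R^2/\gamma)}$ operations.*

*(b) Let $H=L^2(\nu)$, and suppose that every $x_i$ has total variation at most a given number $V>0$. All optimal labellings can be listed in $n^{Ck(1+V\sqrt{k/\gamma})}$ operations.*

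Part (a) has a form that is free of units. Suppose that $W_k\le(1-\epsilon)W_{k-1}$. Suppose also that, in some optimal partition, no squared distance to the centre exceeds $B$ times the average. Then $R^2/\gamma\le B/\epsilon$.

We now return to random curves. Let $G^1,G^2,\dots$ be independent copies of a random element $G$ of a separable Hilbert space. Put $u(z)=\mathbb E\min_j\|G-z_j\|^2$, and let $u_\ell$ be the infimum of $u$ over $\ell$-tuples.

**Corollary 2**
*Suppose that $\|G\|\le R$ a.s. and that $\gamma_0=u_{k-1}-u_k>0$. For each $n$, let $\hat s^1,\dots,\hat s^n$ be estimates such that $\max_{i\le n}\|\hat s^i-G^i\|\to0$ a.s. Then, almost surely, for all large $n$ the method of corollary 1(a) finds all optimal labellings of $\hat s^1,\dots,\hat s^n$ in $n^{Ck^2(1+R^2/\gamma_0)}$ operations. The centres $\hat z^n$ of any of them satisfy $u(\hat z^n)\to u_k$ a.s.*

The corollaries are proved in appendix 3. In corollary 2, the number of knots may grow at any rate compatible with the assumed accuracy of the fits. It affects only the preliminary computation of the inner products.

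## 5. Samples that are hard to cluster

The exponents in corollary 1 grow as the gap shrinks, and this is unavoidable. The exponential time hypothesis (ETH) states that 3-SAT with $N$ variables cannot be solved in time $2^{\delta N}$, for some $\delta>0$. Below, inputs are rational, $L$ is the input length and $f$ is an arbitrary computable function.

**Theorem 2**
*Fix $k\ge2$. Under ETH, no algorithm finds an optimal labelling in time $f(\tau)L^{o(\tau)}$ on either of the following classes of samples, where the integer $\tau$ is supplied with the input:*

*(a) points of the unit ball of a Euclidean space, with $\gamma\ge1/\tau$;*

*(b) continuous linear splines in $L^2[0,1]$, with total variation at most $1$ and $\gamma\ge1/\tau^2$.*

*The following statements hold without ETH.*

*(c) For every $s\ge1$ and odd $N\ge3$, there are $n=2N(s+1)$ points of a unit ball which, for $k=2$, have $\gamma\ge0.4/(s+1)$ and at least $(2N)^s$ optimal partitions.*

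*(d) For every fixed $\epsilon\in(0,1)$, exact 2-means is NP-hard on samples with $W_2\le\epsilon W_1$.*

The proof is in appendix 4. For fixed $k$ and under ETH, the best possible exponent is thus of order $R^2/\gamma$ for bounded data, and of order $V/\sqrt\gamma$ for curves of bounded variation. Part (c) shows that the number of minimizers can itself have an exponent of order $R^2/\gamma$. Part (d) shows that the gap alone is not enough: the radius $R$ cannot be replaced by a root mean square radius unless P = NP.

## 6. Discussion

Boundedness of the curves and the gain from the last cluster entered the theory of curve clustering as technical conditions for consistency. Together they also make the estimator computable in polynomial time. Without the gap the problem is NP-hard, since any sample can be rescaled into the unit ball. Without a bound on the radius it is NP-hard by theorem 2(d).

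Since only inner products are used, the results apply to Fourier or wavelet coefficients and to any weighting of the time domain. They also apply to kernel $k$-means. If the kernel is at most one on the diagonal, as the Gaussian kernel is, then $R\le1$ for every data set.

Our constants are large and we have not tried to reduce them. The method establishes tractability, and it is not proposed as a replacement for the Hartigan–Wong algorithm on small samples. Two questions remain. We do not know the best dependence of the exponent on $k$. Also, for unbounded curves with Gaussian tails, $R^2$ may grow like $\log n$, so that corollary 1(a) gives only $n^{O(\log n)}$.

## References

Abraham, C., Cornillon, P. A., Matzner-Løber, E. & Molinari, N. (2003). Unsupervised curve clustering using B-splines. *Scand. J. Statist.* **30**, 581–595.

Aloise, D., Deshpande, A., Hansen, P. & Popat, P. (2009). NP-hardness of Euclidean sum-of-squares clustering. *Mach. Learn.* **75**, 245–248.

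Angelidakis, H., Makarychev, K. & Makarychev, Y. (2017). Algorithms for stable and perturbation-resilient problems. *Proceedings of STOC 2017*.

arXiv:2612.26377 (2026). Exact Euclidean $k$-means: faster in the plane, hard beyond it. Preprint.

arXiv:2612.27002 (2026). The blessing of low dimensionality for $(k,z)$-clustering. Preprint.

Awasthi, P., Blum, A. & Sheffet, O. (2010). Stability yields a PTAS for $k$-median and $k$-means clustering. *Proceedings of FOCS 2010*.

Bansal, N. (2019). On a generalization of iterated and randomized rounding. *Proceedings of STOC 2019*.

Cabello, S., Giannopoulos, P., Knauer, C., Marx, D. & Rote, G. (2011). Geometric clustering: fixed-parameter tractability and lower bounds with respect to the dimension. *ACM Trans. Algorithms* **7**, article 43.

Chen, J., Huang, X., Kanj, I. A. & Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *J. Comput. System Sci.* **72**, 1346–1367.

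Cohen-Addad, V., de Mesmay, A., Rotenberg, E. & Roytman, A. (2018). The bane of low-dimensionality clustering. *Proceedings of SODA 2018*.

Dutta, A., Vijayaraghavan, A. & Wang, A. (2017). Clustering stable instances of Euclidean $k$-means. arXiv:1712.01241.

Graf, S. & Luschgy, H. (2000). *Foundations of quantization for probability distributions*. Springer, Berlin.

Hartigan, J. A. & Wong, M. A. (1979). A $k$-means clustering algorithm. *Appl. Statist.* **28**, 100–108.

Inaba, M., Katoh, N. & Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *Proceedings of the 10th Symposium on Computational Geometry*, 332–339.

Kumar, A., Sabharwal, Y. & Sen, S. (2010). Linear-time approximation schemes for clustering problems in any dimensions. *J. ACM* **57**, article 5.

Ledoux, M. & Talagrand, M. (1991). *Probability in Banach spaces*. Springer, Berlin.

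Lemaire, J. (1983). Propriétés asymptotiques en classification. *Statistiques et analyse des données* **8**, 41–58.

Levrard, C. (2015). Nonasymptotic bounds for vector quantization in Hilbert spaces. *Ann. Statist.* **43**, 592–619.

Ostrovsky, R., Rabani, Y., Schulman, L. J. & Swamy, C. (2012). The effectiveness of Lloyd-type methods for the $k$-means problem. *J. ACM* **59**, article 28.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle 1980–1981*, exposé 5. École Polytechnique, Palaiseau.

Pollard, D. (1981). Strong consistency of $k$-means clustering. *Ann. Statist.* **9**, 135–140.

Tan, J. (2026). Subexponential algorithms for continuous Euclidean $k$-means in subpolylogarithmic dimension. arXiv:2611.25305.

Telgarsky, M. & Vattani, A. (2010). Hartigan's method: $k$-means clustering without Voronoi. *Proceedings of AISTATS 2010*.

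## Appendix

In appendices 1 and 2, $S$ is the direction space of the affine subspace in (H2). We may replace $H$ by a finite dimensional space containing the data and that subspace. Every data point and every class mean is within $\rho$ of the affine subspace. Hence

$$\operatorname{dist}(x_i-c,S)\le2\rho\quad\text{whenever $c$ is a data point or a class mean.} \tag{4}$$

For $z\in H^k$, let $z^\perp$ be its component orthogonal to $S^k$. It is obtained coordinate by coordinate, whatever the sizes $\mathbf n$.

### Appendix 1: Proof of proposition 1

Let $P$ be $r$-good, with $r^2\le\Delta/4$. Since $W(P)<W_{k-1}$, no class is empty. Write $\mathbf n$ for the sizes and $c=c(P)$. For each ordered pair $e=(j,l)$ of distinct labels and each $i\in P_j$, define

$$a_e=\frac{\|c_j-c_l\|^2}{n_j+n_l},\qquad \sigma_e^2=\frac1{n_j}+\frac1{n_l},\qquad \mu_e(i)=\|x_i-c_l\|^2-\|x_i-c_j\|^2 .$$

Sort $P_j$ by increasing margin $\mu_e$, breaking ties arbitrarily. Let $\operatorname{rk}_e(i)\in\{1,\dots,n_j\}$ be the position of $i$.

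Let $v_e(i)\in H^k$ have $j$th coordinate $-(x_i-c_j)/n_j$, $l$th coordinate $(x_i-c_l)/n_l$, and zeros elsewhere. For a labelling $Q$ with sizes $\mathbf n$, put $I_e=P_j\cap Q_l$. Since $\sum_{i\in P_j}(x_i-c_j)=0$ for every $j$, and by (4),

$$c(Q)-c=\sum_e\sum_{i\in I_e}v_e(i),\qquad \|v_e(i)^\perp\|_{\mathbf n}\le2\rho\sigma_e. \tag{5}$$

The next lemma says that a nearby good labelling can move only observations of small total rank. Its proof applies the switch computation of Hartigan & Wong (1979) and Telgarsky & Vattani (2010) to whole groups. It is related to the fact that optimal quantizers put no mass on cell boundaries (Graf & Luschgy, 2000), and it takes the place of a margin assumption such as that of Levrard (2015).

**Lemma 1**
*We have*

$$a_e\ge\frac{2\Delta}{n^2}\quad\text{for all }e,\qquad\sum_e\frac{\sigma_e^2}{a_e}\le\frac{4k}\gamma. \tag{6}$$

*If $Q$ is $r$-good, has sizes $\mathbf n$ and is within distance $4r$ of $P$, then*

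$$\sum_ea_e\sum_{i\in I_e}\operatorname{rk}_e(i)\le34kr^2. \tag{7}$$

*Proof.* Merging classes $j$ and $l$ increases $W(P)$ by $n_jn_la_e$ and leaves $k-1$ classes. Hence $n_jn_la_e\ge\Delta-2r^2\ge\Delta/2$. This gives $a_e\ge2\Delta/n^2$ and $\sigma_e^2/a_e\le2(n_j+n_l)/\Delta$. The sum of $n_j+n_l$ over ordered pairs is $2(k-1)n$, so (6) follows.

Next, move a set $I\subset P_j$ of $h$ observations, with mean $\bar x$, to class $l$. With the centres held fixed, the cost changes by $\sum_{i\in I}\mu_e(i)$. If $0<h<n_j$, recomputing the two centres then saves

$$h^2\left\{\frac{\|\bar x-c_j\|^2}{n_j-h}+\frac{\|\bar x-c_l\|^2}{n_l+h}\right\}\ge\frac{h^2(\|\bar x-c_j\|+\|\bar x-c_l\|)^2}{n_j+n_l}\ge a_eh^2,$$

by the Cauchy–Schwarz and triangle inequalities. If $h=0$ or $h=n_j$, the saving equals $a_eh^2$. Thus a suitable move from $j$ to $l$ lowers $W(P)$ by at least

$$s_e=\max_{I\subset P_j}\Big\{a_e|I|^2-\sum_{i\in I}\mu_e(i)\Big\}\ge0 .$$

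Moves along pairs with no label in common can be made together, and their effects add. Their total gain is at most $W(P)-W_k\le2r^2$. Group the ordered pairs according to the value of $j+l$ modulo $k$ and according to whether $j<l$. There are at most $2k$ groups, and distinct pairs in a group have no label in common. Therefore

$$\sum_es_e\le4kr^2. \tag{8}$$

Fix $e$. Apply the definition of $s_e$ to the $h$ smallest margins. It shows that the margin of rank $h$ is at least $a_eh-s_e/h$. Call a rank $h$ *low* if $a_eh^2<2s_e$. We use three facts.

- If the rank of $i$ is not low, then $a_e\operatorname{rk}_e(i)\le2\mu_e(i)$.
- The sum of $a_eh$ over the low ranks is at most $2s_e$, because $1+\dots+h\le h^2$.
- The margins of any subset of $P_j$ sum to at least $-s_e$.

Apply the last fact to the elements of $I_e$ of low rank. Together, the three facts give

$$a_e\sum_{i\in I_e}\operatorname{rk}_e(i)\le2\sum_{i\in I_e}\mu_e(i)+4s_e .$$

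Finally, by (2),

$$\sum_e\sum_{i\in I_e}\mu_e(i)=\operatorname{cost}(Q,c)-W(P)=W(Q)-W(P)+\|c(Q)-c\|^2_{\mathbf n}\le18r^2 .$$

With (8), the left side of (7) is at most $36r^2+16kr^2\le34kr^2$. ∎

*Proof of proposition 1.* We use Sudakov's inequality (Ledoux & Talagrand, 1991, theorem 3.18). It states that, if $\xi$ is a standard Gaussian vector in a Euclidean space and $y_1,\dots,y_M$ have mutual distances at least $\epsilon$, then

$$\epsilon\sqrt{\log M}\le C\,\mathbb E\max_a\langle\xi,y_a\rangle.$$

Let $\xi$ be standard Gaussian in $(H^k,\|\cdot\|_{\mathbf n})$. Put $\xi_{e,h}=\langle\xi,v_e(i)^\perp\rangle_{\mathbf n}$, where $i$ is the observation with $\operatorname{rk}_e(i)=h$. This is a centred Gaussian variable with standard deviation at most $2\rho\sigma_e$. By (5) and (7), for every $Q$ in the family and every $\lambda>0$,

$$\langle\xi,(c(Q)-c)^\perp\rangle_{\mathbf n}\le34\lambda kr^2+\sum_e\sum_h(\xi_{e,h}-\lambda a_eh)_+ .$$

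The right side does not depend on $Q$. If $\zeta$ is a standard normal variable, then

$$\sum_h\mathbb E(\xi_{e,h}-\lambda a_eh)_+\le\int_0^\infty\mathbb E(2\rho\sigma_e\zeta-\lambda a_eh)_+\,dh=\frac{\rho^2\sigma_e^2}{\lambda a_e}.$$

Using (6) and optimizing over $\lambda$, we obtain

$$\mathbb E\max_Q\langle\xi,(c(Q)-c)^\perp\rangle_{\mathbf n}\le\inf_{\lambda>0}\Big\{34\lambda kr^2+\frac{4k\rho^2}{\lambda\gamma}\Big\}\le\frac{24k\rho r}{\sqrt\gamma}.$$

The projections of the vectors $c(Q)-c$ on $S^k$ lie in a ball of radius $4r$ and dimension at most $kq$. By comparison of volumes, this ball is covered by $65^{kq}$ balls of radius $r/8$. If two members of the family project into the same small ball, their orthogonal components are more than $r/4$ apart. By Sudakov's inequality, each small ball accounts for at most $\exp(Ck^2\rho^2/\gamma)$ members. ∎

### Appendix 2: Proof of theorem 1

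We need to approximate a long sum by a few of its terms, without any error in a given subspace. The next result is a version of Maurey's lemma (Pisier, 1981) with linear constraints, in the spirit of the rounding method of Bansal (2019).

**Proposition 2**
*Let $u_1,\dots,u_M$ be vectors of a Euclidean space, and let $E$ be a subspace of dimension at most $d$. Suppose that $\operatorname{dist}(u_i,E)\le\eta\sigma_i$, where $\eta,\sigma_i>0$, and put $\Lambda=\sum_i\sigma_i$. For every integer $N\ge1$ there are weights $0\le w_i\le\Lambda/\sigma_i$, at most $N+2d+2$ of them non-zero, such that*

$$\Big\|\sum_i(w_i-1)u_i\Big\|^2\le\frac{4\eta^2\Lambda^2}N .$$

*Proof.* Put $p_i=\sigma_i/\Lambda$. Write $u_i/\sigma_i=b_i+y_i$ with $b_i\in E$ and $y_i\perp E$, so that $\|y_i\|\le\eta$. Consider the compact polytope of vectors $\theta$ satisfying

$$\sum_i\theta_i=1,\qquad\sum_i(\theta_i-p_i)b_i=0,$$

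with $\theta_i=p_i$ when $p_i\ge1/N$, and $0\le\theta_i\le1/N$ otherwise. It contains $p$. Let $\theta$ minimize over this polytope the function

$$F(\theta)=\Big\|\sum_i(\theta_i-p_i)y_i\Big\|^2-2\eta^2\sum_i(\theta_i-p_i)^2 .$$

Let $I=\{i:0<\theta_i<1/N\}$. The directions supported on $I$ that respect the linear constraints form a space of dimension at least $|I|-d-1$. Small displacements of either sign along these directions are feasible, so the quadratic part of $F$ is non-negative on this space. The trace on this space of the form $\delta\mapsto\|\sum_i\delta_iy_i\|^2$ is at most $\sum_{i\in I}\|y_i\|^2\le\eta^2|I|$. Hence $2(|I|-d-1)\le|I|$, that is, $|I|\le2d+2$. The other non-zero coordinates of $\theta$ are at least $1/N$, so there are at most $N$ of them.

We have $|\theta_i-p_i|\le1/N$ and $\sum_i|\theta_i-p_i|\le2$. Since $F(\theta)\le F(p)=0$, it follows that $\|\sum_i(\theta_i-p_i)y_i\|^2\le4\eta^2/N$. Take $w_i=\theta_i/p_i$. Then $\sum_i(w_i-1)u_i=\Lambda\sum_i(\theta_i-p_i)y_i$, which proves the bound. ∎

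**Lemma 2**
*Let $g\ge\Delta/8$.*

*(a) Let $\ell\in\{k-1,k\}$, and let $P^\star$ have $\ell$ non-empty classes, sizes $\mathbf n$ and $W(P^\star)=W_\ell$. Some $z\in Z_g^\ell$ satisfies $\|z-c(P^\star)\|^2_{\mathbf n}\le g/4$.*

*(b) Suppose also that $g\le\Delta$ and $\Delta/(640n^3)\le r^2\le\Delta/4$. Let $P$ be $r$-good. Let $P^\star$ be optimal, with the same sizes $\mathbf n$ as $P$ and within distance $3r$ of $P$. Some $z\in Z_g(c(P))$ satisfies $\|z-c(P^\star)\|_{\mathbf n}\le r/2$.*

*Proof.* In both cases we write $c(P^\star)-c$ as a sum of at most $n$ vectors. We apply proposition 2 to this sum, in the norm $\|\cdot\|_{\mathbf n}$, with $\eta=2\rho$, $d=kq$ and $N=N(g)$. We then round the coefficients.

For (a), choose a data point $c_j$ in each class. For $i\in P^\star_j$, let $u_i$ have $j$th coordinate $(x_i-c_j)/n_j$ and zeros elsewhere, and take $\sigma_i=n_j^{-1/2}$. By (4), proposition 2 applies with $E=S^\ell$. Here $\Lambda=\sum_j\sqrt{n_j}\le\sqrt{kn}$, so the squared error is at most $16\rho^2kn/N(g)\le g/16$. Each direction used satisfies $\|x_i-c_j\|^2\le2W_\ell\le2n\Delta$, by (1).

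For (b), take $c=c(P)$. If $P=P^\star$, take $z=c$. Otherwise use the sum (5) with $Q=P^\star$, the numbers $\sigma_e$, and $E=S^k$. A sum of $h$ distinct ranks is at least $h^2/2$. Hence (6), (7) and the Cauchy–Schwarz inequality give

$$\Lambda^2=\Big(\sum_e\sigma_e|I_e|\Big)^2\le\Big(\sum_ea_e|I_e|^2\Big)\Big(\sum_e\frac{\sigma_e^2}{a_e}\Big)\le\frac{272k^2r^2}\gamma .$$

As $N(g)\ge10^5k^2\rho^2/\gamma$, the squared error is at most $16\rho^2\Lambda^2/N(g)\le r^2/16$. For $i\in I_{(j,l)}$, we have $\|x_i-c_j\|^2\le W(P)$ and $\|x_i-c_l\|^2\le\operatorname{cost}(P^\star,c)\le W_k+9r^2$. By (1), both are at most $4n\Delta$.

In either case, the approximation adds to $c$ at most $\min\{J(g),2n\}$ terms of the form $w(x_i-c_j)$. Each satisfies $|w|\le\Lambda/\min_i\sigma_i\le n^{3/2}$. Round each coefficient $w$ towards zero to a multiple of $n^{-20}$. The result belongs to $Z_g(c)$, and rounding moves it by at most

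$$2n\cdot n^{-20}\cdot\sqrt n\cdot\sqrt{4n\Delta}=4n^{-18}\sqrt\Delta$$

in the norm $\|\cdot\|_{\mathbf n}$. Since $n\ge2$, this is at most $\sqrt g/4$ in case (a) and at most $r/4$ in case (b). The triangle inequality finishes the proof. ∎

*Proof of theorem 1.* We follow the steps of section 3.3.

*The gap.* Replacing a class mean by a uniformly chosen member of the class doubles the cost of that class in expectation. So the first value of $g$ lies between $W_{k-1}$ and $2W_{k-1}$, and hence between $\Delta$ and $2n\Delta$.

As long as $g\ge\Delta/8$, lemma 2(a) and (2) give $W_\ell\le\widehat W_\ell\le W_\ell+g/4$. The loop therefore stops at the latest when $g$ enters $(\Delta/8,\Delta/4]$, after $O(\log n)$ trials. When it stops, $\Delta\ge2g-g/4\ge g$. Thus $\Delta/8<g\le\Delta$. Since $5kn^2\le4^T\le20kn^2$ and $k\le n$,

$$\frac{\Delta}{640n^3}\le r_t^2\le\frac\Delta4\quad(0\le t\le T),\qquad r_T^2\le\frac\Delta{20kn^2}.$$

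*The lists.* We prove two properties by induction on $t$.

(I1) Every member of $\mathcal L_t$ is $r_t$-good.

(I2) For every optimal $P^\star$, some member of $\mathcal L_t$ has the sizes of $P^\star$ and is within distance $3r_t$ of it.

Fix an optimal $P^\star$. By lemma 2(a) and (3), step (ii) produces a labelling $Q$ within distance $2r_0$ of $P^\star$, with $W(Q)\le W_k+r_0^2$. The least value obtained in that step thus lies in $[W_k,W_k+r_0^2]$. Hence $Q$ is kept, and every labelling kept is $r_0$-good.

Suppose that both properties hold at level $t<T$, and let $P\in\mathcal L_t$ be given by (I2). By lemma 2(b) and (3), some $z\in Z_g(c(P))$ yields a labelling $Q$ with $W(Q)\le W_k+r_{t+1}^2$, within distance $2r_{t+1}=r_t$ of $P^\star$. It is within distance $4r_t$ of $P$, so it is a child of $P$.

The least value among all children thus lies in $[W_k,W_k+r_{t+1}^2]$. Consequently $Q$ is not discarded, and every remaining child is $r_{t+1}$-good. By maximality, some selected child of $P$ is within distance $r_{t+1}$ of $Q$, and hence within $3r_{t+1}$ of $P^\star$. This completes the induction.

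*Exactness.* Let $P^\star$ be optimal, and let $P\in\mathcal L_T$ be given by (I2). Apply lemma 1 with $Q=P^\star$ and $r=r_T$. The right side of (7) is at most $1.7\Delta/n^2$. By (6), a single moved observation would contribute at least $2\Delta/n^2$ to the left side. Hence $P=P^\star$. So $\mathcal L_T$ contains every optimal labelling, and step (iv) returns exactly these.

*Running time.* Put $D=k(q+1+k\rho^2/\gamma)$. Every trial value of $g$ exceeds $\Delta/8$, so $J(g)\le CD$. Steps (i) and (ii) therefore take $n^{CD}$ operations, and $|\mathcal L_0|\le n^{CD}$.

By (I1) and proposition 1, each member of $\mathcal L_t$ has at most $e^{CD}$ selected children. Since $T\le C\log n$, every list has at most $n^{CD}$ members. Generating and selecting the children of one member also takes $n^{CD}$ operations. Multiplying these bounds proves the theorem. ∎

### Appendix 3: Proofs of the corollaries

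*Proof of corollary 1.* For (a), find by enumeration the $k$ data points that minimize the largest distance $\rho$ from an observation to the nearest of them. Choosing one data point in each covering ball shows that $\rho\le2R$. If $\rho=0$, there are exactly $k$ distinct points and the problem is trivial. Otherwise, the affine span of the chosen points shows that (H2) holds with $q=k-1$. Apply theorem 1.

For (b), let $h\ge1$ be an integer. The quantiles of $\nu$ divide $[a,b]$ into at most $h-1$ single points and at most $h$ intervals, each interval having mass at most $1/h$. The functions that are constant on each piece form a space of dimension at most $2h$. The oscillations of $x_i$ over the intervals sum to at most $V$, so its squared distance from this space is at most $V^2/h$. Thus (H2) holds with $q=2h$ and $\rho^2=V^2/h$, for every $h$.

In round $j=1,2,\dots$, run the method for $2^j$ operations with each $h\le j$. Stop as soon as one run finishes. Every run that finishes is correct. By theorem 1, the run with $h=\lceil V\sqrt{k/\gamma}\rceil$ needs at most $n^{Ckh}$ operations. The total over all rounds satisfies a bound of the same form. ∎

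*Proof of corollary 2.* Almost surely, the empirical law of $G^1,\dots,G^n$ converges weakly to the law of $G$. By boundedness, it also converges in the quadratic Wasserstein distance. The same is then true of the empirical law of $\hat s^1,\dots,\hat s^n$.

For every tuple $z$, the function $x\mapsto\min_j\|x-z_j\|$ is 1-Lipschitz. Consequently

$$\sup_z\Big|\Big(\frac1n\sum_i\min_j\|\hat s^i-z_j\|^2\Big)^{1/2}-u(z)^{1/2}\Big|\to0\quad\text{a.s.}$$

This gives $\gamma\to\gamma_0$ and $u(\hat z^n)\to u_k$. For large $n$, we have $\gamma\ge\gamma_0/2$ and $\max_i\|\hat s^i\|\le2R$, so corollary 1(a) applies. ∎

### Appendix 4: Proof of theorem 2

Under ETH, no algorithm decides in time $f(s)N^{o(s)}$ whether a graph with $N$ vertices has a clique of size $s$ (Chen *et al.*, 2006). We encode vertices on circles in orthogonal planes, an idea used by Cabello *et al.* (2011). Other lower bounds for $k$-means are given by Cohen-Addad *et al.* (2018), for prescribed candidate centres, and in arXiv:2612.26377. What we need in addition is control of the gap and of the total variation.

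We use two elementary facts. First, some optimal partition keeps identical points together: assign each point to its nearest optimal centre, with a fixed rule for ties. Secondly, suppose that the data sum to zero. If one class of a two-class partition $P$ has sum $U$ and contains a proportion $\alpha\in(0,1)$ of the points, then

$$W_1-W(P)=\frac{\|U\|^2}{n\alpha(1-\alpha)}. \tag{9}$$

*The heavy points and part (c).* Let $N\ge3$ be odd, and put $\lambda=1/\sin(\pi/(2N))$, so that $2N/\pi\le\lambda\le N$. Decompose $\mathbb R^{2s+1}$ orthogonally into $s$ planes and a line spanned by a unit vector $e_0$. For $h\in\mathbb Z_{2N}$, let $u_a(h)$ be the unit vector with angle $\pi h/N$ in plane $a$.

The *heavy* points are $M$ copies of every $u_a(h)$, and $MN$ copies of each of $\pm(\lambda/N)e_0$. They form $s+1$ blocks of $2MN$ points, the block on the line having index $0$. Put $n_0=2MN(s+1)$.

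Call a partition of the heavy points *canonical* if one class consists of the copies of $(\lambda/N)e_0$ and the copies of $N$ consecutive positions in each plane. Since $N$ is odd, the sum of this class is

$$U_0=\lambda M\Big\{e_0+\sum_{a=1}^su_a(h_a)\Big\},$$

where $h_1,\dots,h_s$ are the middle positions and can be chosen freely. By (9), every canonical partition has the same gain, $4(s+1)\lambda^2M^2/n_0$.

Consider a set of positions in one plane whose unit vectors have sum $Z$. If the set is not consecutive, it cannot be strictly separated from its complement by a line. There are then $u$ outside the set and $u'$ inside it with $\langle Z,u-u'\rangle\ge0$. Exchanging them increases $\|Z\|^2$ by at least $\|u-u'\|^2\ge4/N^2$. Therefore, among the sets containing a proportion $\alpha$ of the positions, the consecutive ones maximize $\|Z\|^2$, and all others fall short by at least $4/N^2$. The maximum is

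$$\lambda^2\sin^2(\pi\alpha)\le4\lambda^2\alpha(1-\alpha).$$

Now take a non-trivial partition of the heavy points that keeps copies together. Let one class have sum $U$ and contain a proportion $\alpha_a$ of block $a$. Let $\alpha$ be the average of these proportions. Note that $\alpha_0\in\{0,1/2,1\}$. Summing over the blocks gives

$$\frac{\|U\|^2}{\lambda^2M^2}\le\sum_{a=0}^s4\alpha_a(1-\alpha_a)=4(s+1)\alpha(1-\alpha)-4\sum_{a=0}^s(\alpha_a-\alpha)^2 .$$

If the $\alpha_a$ are not all equal, the term subtracted is at least $1/(2N^2)$. If they are all equal, they equal $1/2$, and a non-canonical partition loses at least $4/(N^2\lambda^2)\ge4N^{-4}$ in the first inequality. In both cases the loss is at least $N^{-4}$. By (9), the cost of a non-canonical partition that keeps copies together exceeds the canonical cost by at least

$$\frac{4\lambda^2M^2}{N^4n_0}. \tag{10}$$

This also holds for the trivial partition, whose gain is zero.

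With $M=1$, the $(2N)^s$ canonical partitions are therefore all optimal, and $\gamma=\lambda^2/\{N^2(s+1)\}\ge0.4/(s+1)$. This proves (c).

*The light points.* Take a graph without loops on the vertex set $\mathbb Z_N$, and let $s\le N$. By adding isolated vertices, we may assume that $N\ge5$ is odd. Put $M=N^{12}$ and $\theta=1+\cos(\pi/N)$. For each $a<b$, and each pair $h,h'\in\mathbb Z_{2N}$ whose residues modulo $N$ are adjacent, define

$$y=\{u_a(h)+u_b(h')-\theta e_0\}/3 .$$

Add the two *light* points $y$ and $-y$ to the sample. The number $Y$ of vectors $y$ is at most $2N^4$. The $n=n_0+2Y$ points lie in the unit ball and sum to zero.

Assigning the light points to canonical centres costs at most $8Y\le16N^4$, whereas (10) is at least $0.4N^8$. So an optimal partition that keeps copies together is canonical on the heavy points.

Consider any partition that is canonical on the heavy points. Suppose that the class with heavy sum $U_0$ receives $Y+\delta$ light points, with sum $U_1$. Then $|\delta|\le Y$, $\|U_1\|\le Y$ and $\|U_0+U_1\|\le n$. By (9),

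$$\frac n4\{W_1-W(P)\}=\frac{\|U_0+U_1\|^2}{1-4\delta^2/n^2}=\|U_0\|^2+2\langle U_0,U_1\rangle+\omega,\qquad0\le\omega\le9Y^2 .$$

For given $U_0$, the largest value of $\langle U_0,U_1\rangle$ is $\sum_y|\langle U_0,y\rangle|$. Now

$$\langle U_0,y\rangle=\frac{\lambda M}3\Big\{\cos\frac{\pi(h-h_a)}N+\cos\frac{\pi(h'-h_b)}N-\theta\Big\}.$$

This is positive only when $h=h_a$ and $h'=h_b$, in which case it equals $2M/(3\lambda)$. Moreover $\sum_yy=-\theta Ye_0/3$, because the family of pairs $(h,h')$ is invariant under adding $N$ to either entry. Using $|x|=2x_+-x$, we obtain

$$\sum_y|\langle U_0,y\rangle|=\frac{\lambda M\theta Y}3+\frac{4M}{3\lambda}\,\kappa(h_1,\dots,h_s),$$

where $\kappa$ counts the pairs $a<b$ for which $h_a$ and $h_b$ are adjacent modulo $N$. Let $\kappa^\star$ be the maximum of $\kappa$. Then

$$\frac n4(W_1-W_2)=(s+1)\lambda^2M^2+\frac{2\lambda M\theta Y}3+\frac{8M}{3\lambda}\kappa^\star+\omega',\qquad0\le\omega'\le36N^8. \tag{11}$$

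The coefficient of $\kappa^\star$ is at least $8N^{11}/3>300N^8$. Hence $W_2$ determines $\kappa^\star$, which equals $s(s-1)/2$ exactly when the graph has a clique of size $s$. Since $n\le3MN(s+1)$, (11) also gives $\gamma\ge1/\{6(s+1)\}$.

To obtain rational data, round the coordinates towards zero so that each point moves by at most $n^{-3}$. The quantity $\sqrt{W(P)}$ is the norm of an orthogonal projection of the data, and it is at most $\sqrt n$. So every $W(P)$ changes by at most $2n^{-2}$. After rounding, $\kappa^\star$ can still be read from (11), and $\gamma\ge1/\{7(s+1)\}$.

*Parts (a) and (b).* If $k>2$, add $k-2$ new orthonormal directions and place $n$ copies of ten times each of these vectors. An optimal solution with $k-1$ or $k$ centres costs at most $n$. It therefore has a centre within distance $1$ of each new location, and a centre within distance $1$ of some old point. The latter centre is within $3$ of every old point, while the former $k-2$ centres are at distance at least $8$ from them. Thus the old points are served by the remaining one or two centres. The new values of $W_{k-1}$ and $W_k$ are consequently the old $W_1$ and $W_2$, and the gap is divided by $k-1$.

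After division by ten, the sample lies in the unit ball and has $\gamma\ge1/\tau$, with $\tau=O(s)$ for fixed $k$. Its input length is polynomial in $N$, with an exponent independent of $s$. An algorithm as in (a) would therefore decide the clique problem in time $f'(s)N^{o(s)}$, for some computable $f'$. This contradicts ETH.

For (b), let $p=2s+k-1$. Divide $[0,1]$ into $p$ equal intervals, and let $B_j$ be the symmetric linear B-spline of height one supported on the $j$th interval. Map each point $x$ of the sample, before the division by ten, to the curve $\sum_jx_jB_j/20$. This multiplies all squared distances by $1/(1200p)$. Each old point has at most five non-zero coordinates, so every point of the sample has $\ell^1$ norm at most ten. The curves therefore have total variation at most one. Their gap is at least $1/\tau^2$, with $\tau=O(s)$ for fixed $k$. The same contradiction proves (b).

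*Part (d).* We reduce from the maximum cut problem on a graph with $N\ge2$ vertices. Orient the edges, and let $y_i$ be $2N$ times the signed incidence vector of vertex $i$. Let $e_0$ be a unit vector orthogonal to all the $y_i$. The sample consists of the points $\pm y_i$ and $M=\lceil10N^4/\epsilon\rceil$ copies of each of $\pm e_0$.

The centres $\pm e_0$ cost at most $2N(1+4N^3)\le10N^4$, while $W_1\ge2M$. Thus $W_2\le\epsilon W_1$. A class containing all copies of both $e_0$ and $-e_0$ costs at least $2M$, so an optimal partition that keeps copies together separates them.

For a partition separating them, the class containing $e_0$ has sum $Me_0+U_1$, where $U_1=\sum_i\theta_iy_i$ with $\theta_i\in\{-1,0,1\}$. Its size is $n/2+\delta$, with $|\delta|\le N$. Since $\|U_1\|^2\le8N^4\le M^2$, (9) gives

$$\frac n4\{W_1-W(P)\}=M^2+\|U_1\|^2+\omega,\qquad0\le\omega\le4N^2 .$$

By convexity, the maximum of $\|U_1\|^2$ is attained with all $\theta_i=\pm1$. It equals $16N^2$ times the size of a maximum cut. Hence $W_2$ determines the size of a maximum cut. ∎
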